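# The Probe Complexity of Network Utility Maximization for Every Nonnegative Concave Utility

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much of a network must be examined to compute one source's share of an approximately optimal allocation. We consider continuous, nonnegative, nondecreasing concave utilities, packing constraints with at most σ nonzeros per row and column, and randomized local computation algorithms whose approximation ratio holds in expectation. The answer is governed by an integer D, the *depth*, which is computed from the utilities, σ and the ratio. For every ratio R ≥ 2, the optimal number of probes lies between $\sigma^{\Omega(D)-O(1)}$ and $\sigma^{O(D)}$, independently of the size of the network. Every fixed ratio 1 + ε has the same exponent as ratio 2, up to a constant factor. For any fixed ratio greater than 1, throughput maximization therefore takes $\sigma^{\Theta(\log\sigma/\log\log\sigma)}$ probes, α-fair allocation with fixed 0 < α < 1 takes $\sigma^{\Theta(\log\log\sigma)}$ probes, and there is a utility that takes $\sigma^{\Theta(\log^*\sigma)}$ probes.**

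## I. Introduction

This paper asks how the objective of a network optimization problem affects the cost of solving it locally. In *network utility maximization* (NUM), sources share links of limited capacity, and the aim is to maximize the sum of their concave utilities. A *local computation algorithm* (LCA) [3] reports the rate of any one source after examining a small part of the network. All of its answers must belong to a single feasible allocation.

London, Chen, Vardi and Wierman [1] brought LCAs to this problem. Their algorithm, LOCO, simulates an online algorithm in a random order. For throughput maximization with m sources, n links and sparsity σ, it obtains an O(log n)-approximation from $2^{O(\sigma^2)}\log(n+m)$ messages. They concentrate on throughput partly because linear objectives are expected to be the worst case. Three questions remain. Can a local algorithm be nearly optimal for every concave utility? How much communication is necessary? Does curvature of the utility help, and by how much?

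We answer these questions for all nonnegative utilities, up to a constant factor in the exponent and a polynomial factor in σ. Linear utilities are indeed the hardest. Curvature helps a great deal: replacing $x$ by $x^{0.99}$ lowers the exponent from order $\log\sigma/\log\log\sigma$ to order $\log\log\sigma$.

### A. Summary of Contributions

Throughout, utilities are continuous, nonnegative, nondecreasing and concave, there are no minimum rates, and ratios hold in expectation.

1) We define the depth D of a family of utilities. For every ratio R ≥ 2, we show that $\sigma^{O(D)}$ probes suffice and $\sigma^{D/48-O(1)}$ are necessary (Theorem 2). The lower bound applies to adaptive randomized algorithms, even with a 0/1 matrix, equal capacities and identical utilities.
2) We give an algorithm, LORE (LOcal REservations), with ratio 1 + ε and $\sigma^{O(D/\varepsilon+\varepsilon^{-18})}$ probes, where D is the depth at ratio 2 (Theorem 3). It allows arbitrary nonnegative coefficients and a different utility at each source.
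3) We compute the depth of specific utilities (Corollary 12). For any fixed ratio greater than 1, the complexities are as follows.

| Utility | Probes |
|---|---|
| $x$, $\ln(1+x)$, $\min(x,1)$ | $\sigma^{\Theta(\log\sigma/\log\log\sigma)}$ |
| $x^{1-\alpha}$, fixed $0<\alpha<1$ | $\sigma^{\Theta(\log\log\sigma)}$ |
| $1/\ln(1/x)$ for $x\le e^{-2}$, constant afterwards | $\sigma^{\Theta(\log^*\sigma)}$ |

### B. Related literature

The LOCO framework is developed further in [2]. A second source of LCAs is the simulation of distributed algorithms, due to Parnas and Ron [4]. Applied to the algorithm of Kuhn, Moscibroda and Wattenhofer [5], it solves packing programs with 0/1 data to any fixed accuracy in $\sigma^{O(\log^2\sigma)}$ probes. The distributed α-fair algorithms of [7], [8] have round bounds at least quadratic in the logarithm of the instance size.

The closest recent algorithms concern special linear objectives. Improving on [9], Mitrović, Ramachandran, Rubinfeld and Singhal [10] approximate set cover within O(log σ) using $\sigma^{O(\log\sigma)}$ probes. They ask whether the exponent can be reduced and whether polynomially many probes suffice. Our results answer the corresponding questions for fractional packing, with yes and no respectively. Cohen and Roghani [11] obtain $\sigma^{O(1/\varepsilon)}$ probes for bipartite matching, which meets a lower bound of Behnezhad, Roghani and Rubinstein [12]. That bound is polynomial for fixed ε. A superpolynomial bound at constant ratio is known for non-adaptive LCAs [13]. We know of no earlier result that relates probe complexity to the shape of the utility.

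We borrow several ideas. Solving NUM through a sequence of weighted proportionally fair allocations goes back to Kelly, Maulloo and Tan [17]. Our price updates combine dual decomposition [18] with sampled multiplicative weights, as in [19]. Estimating sums by exponential minima is due to Cohen [16]. Pruning recursive calls so that T rounds cost $2^{O(T)}$ appears in [14], [15], [10]. The lower bound uses a hierarchy of degrees, as in [6], and hides an informative neighbor among many others, as in [4], [12].

## II. Network Utility Maximization

### A. Model

An instance has m sources, n links, a matrix $A\in\mathbb R_+^{m\times n}$ and positive capacities c. The problem is

$$\max_{x\ge0}\ U(x)=\sum_i u_i(x_i)\quad\text{subject to}\quad A^Tx\le c .$$

Write $i\sim j$ if $A_{ij}>0$. Every source and every link has between 1 and σ neighbors, where σ ≥ 2. A maximum rate is modeled by a link with one source. Except in Section IV, we rescale so that $c=\mathbf 1$. The *load* of link j is $\sum_iA_{ij}x_i$. No feasible rate of source i exceeds $\bar x_i=\min_{j\sim i}1/A_{ij}$, and $\bar x/\sigma$ is feasible.

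A *utility* is a continuous, nondecreasing, concave function $u:[0,\infty)\to[0,\infty)$ that is not identically zero. Thus $u(x)>0$ for $x>0$, and $u(x)/x$ is nonincreasing. The $u_i$ belong to a family $\mathcal U$. We write OPT for the optimum and fix an optimal $x^*$. The symbol log denotes the base 2 logarithm.

### B. Performance metrics

A *probe* names any source or link and returns its neighbors, their coefficients, and its utility or capacity. An LCA answers a query i with a rate $x_i$. It may probe adaptively and read a shared random tape, and it keeps no state between queries. Local computation on real numbers is free. The vector x must be feasible for every tape. The LCA has *ratio* R if $\mathbb E\,U(x)\ge \mathrm{OPT}/R$ on every instance.

Let $Q_{\mathcal U}(\sigma,R)\ge1$ be the smallest worst-case number of probes per query with which ratio R is achievable on instances of all sizes. Our algorithms make recursive calls only between neighbors, so their bounds also count messages.

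### C. The depth of a utility

For K > 1, a *K-chain* of length L for u is a sequence $r_0>r_1>\dots>r_L>0$ with

$$K\,\frac{u(r_h)}{r_{h-1}}\le\frac{u(r_0)}{r_0}\qquad(1\le h\le L).\tag{1}$$

Its *span* is $r_0/r_L$. For R ≥ 2, the *depth* $D_{\mathcal U}(\sigma,R)$ is one plus the largest L such that some $u\in\mathcal U$ has an RL-chain of length L and span at most σ. The value L = 0 is always allowed. Replacing $u(x)$ by $w\,u(sx)$, with $w,s>0$, does not change the depth.

To interpret (1), suppose that a group of sources can send at rate $r_0$. Add $r_0/r_{h-1}$ times as many decoys, held to rate $r_h$ by bottleneck links. Then (1) says that the decoys together earn at most 1/K of the group's utility. Their bottlenecks are conspicuously crowded, but the next layer of decoys can make the other links look equally crowded. The depth counts how often this can be repeated.

**Lemma 1.**

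*(a) In a K-chain, $r_h\le r_{h-1}/K$. In particular, $D_{\mathcal U}(\sigma,R)\le1+\log\sigma$.*

*(b) Consecutive terms of a K-chain form a K-chain, and $r_0,r_k,r_{2k},\dots$ form a $K^k$-chain.*

*(c) Let $D=D_{\mathcal U}(\sigma,R)$, $K\ge\sqrt{RD}$, $u\in\mathcal U$ and $r>0$. Define*

$$b_0=r/\sigma,\qquad b_{h+1}=K\,r\,u(b_h)/u(r).$$

*Then $b_{h+1}\ge Kb_h$ whenever $b_h\le r$, and $b_h>r$ for some $h\le2D$.*

*Proof.* Part (a), the first statement of (b), and the first statement of (c) hold because $u(x)/x$ is nonincreasing. By (a), $r_{k(h-1)}\ge K^{k-1}r_{kh-1}$. Combining this with (1) at index kh completes (b).

If $b_0,\dots,b_{2D}\le r$, then $r,b_{2D-1},b_{2D-2},\dots,b_0$ is a K-chain of length 2D and span σ. By (b), there is then an RD-chain of length D and span σ, contrary to the definition of D. □

## III. Local Optimization with Reservations

### A. An overview of LORE

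Dual decomposition is hard to simulate locally because demand can exceed the capacity of a link by a factor of σ. LORE first gives each source a *reservation*, which is an upper limit on its demand. Reservations overbook each link by a factor of at most W, so a link can estimate its load by sampling one source.

Reservations are bought in a proportionally fair market. Each source's budget is a discounted sum of the surplus it has earned so far. A source whose reservation is too small, and whose prices are low, earns a surplus and buys a larger reservation in the next phase. Its budget then climbs the sequence of Lemma 1(c), so O(D) such phases are enough.

LORE uses two subroutines, specified in Lemmas 4 and 5. The first estimates a sum. The second, FAIR(w), returns a feasible allocation that is approximately proportionally fair for budgets w.

Fix $0<\varepsilon\le1/100$, let $D=D_{\mathcal U}(\sigma,2)$, and let $C_0$ be the constant of Lemma 5. Set

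$$K=2\sqrt D,\quad M=\frac{3C_0}{\varepsilon^2},\quad W=\frac{2KM}{\varepsilon},\quad \eta=\frac{\varepsilon}{W},\quad N=\Big\lceil\frac{2D}{\varepsilon}\Big\rceil .$$

Let T be the least multiple of N with $T\ge\ln(8\sigma^6/\varepsilon^2)/(\varepsilon\eta)$. Put $v_i=u_i(\bar x_i)$ and $Y_j=\sum_{i\sim j}v_i$. Since $\bar x/\sigma$ is feasible,

$$\sum_iv_i\le\sigma\,\mathrm{OPT},\qquad\sum_jY_j\le\sigma^2\,\mathrm{OPT}.\tag{2}$$

**Algorithm 1: LORE**

Start with budgets $w_i^1=v_i/\sigma$ and prices $y_j^0=Y_j/\sigma^2$. Write $q_i^t=\sum_jA_{ij}y_j^t$. The rounds $t=0,\dots,T-1$ are divided into N phases of equal length. Phase k has three steps.

*Step 1) Reserving.* Compute $g^k=\mathrm{FAIR}(w^k)$ and set $z_i^k=\min(Wg_i^k,\bar x_i)$.

*Step 2) Pricing.* In each round t of the phase:

- Source i estimates $q_i^t$ by Lemma 4 with $\delta=\eta$, obtaining $\hat q$. It sets $x_i^t$ to the smallest maximizer of $u_i(x)-\hat qx$ on $[0,z_i^k]$.
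- Link j selects source i with probability $A_{ij}z_i^k/W$, and selects none with the remaining probability. It sets $\xi=Wx_i^t/z_i^k$, or $\xi=0$ if none is selected. Then $y_j^{t+1}=y_j^t(1+\eta(\xi-1))$.

*Step 3) Updating budgets.* Let $\bar q_i^k$ be the mean of $q_i^t$ over the phase. Set

$$s_i^k=\max_{0\le x\le z_i^k}\big(u_i(x)-(1+\varepsilon)\bar q_i^kx\big),\qquad w_i^{k+1}=(1-\varepsilon)w_i^k+s_i^k+\varepsilon v_i/\sigma .$$

*Output.* Let $\tilde x$ be the mean of all the $x^t$. Source i outputs $\tilde x_i/(1+6\varepsilon)$ if all of its links have load at most $1+6\varepsilon$ under $\tilde x$. Otherwise it outputs 0.

Each random choice uses its own part of the tape, indexed by node and step. Repeated evaluations of a value therefore agree. The output is always feasible.

### B. Analysis of LORE

Our main results are the following.

**Theorem 2.** *There is an absolute constant C such that, for every family $\mathcal U$, every σ ≥ 2 and every R ≥ 2, with $D=D_{\mathcal U}(\sigma,R)$,*

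$$\sigma^{D/48-C}\le Q_{\mathcal U}(\sigma,R)\le\sigma^{CD}.$$

*The lower bound holds for instances with a 0/1 matrix, equal capacities and a single utility from $\mathcal U$.*

**Theorem 3.** *For every family $\mathcal U$, every σ ≥ 2 and every $0<\varepsilon\le1$, with $D=D_{\mathcal U}(\sigma,2)$,*

$$Q_{\mathcal U}(\sigma,1+\varepsilon)\le\sigma^{O(D/\varepsilon+\varepsilon^{-18})}.$$

The upper bounds rest on two lemmas, whose proofs are in the Appendix.

**Lemma 4.** *Let $0<\delta<1/2$ and $\rho\ge2$. Suppose that positive numbers $a_l(s)$, for $0\le s\le t$, satisfy $1/\rho\le a_l(s+1)/a_l(s)\le\rho$. Let $a=\sum_la_l(t)$. There is a randomized procedure that returns a number in $[a,(1+\delta)a]$ with probability at least $1-\delta$. It reads all the values at time 0, and at most $B^{t-s+1}$ values at each time $s\ge1$, where $B=(\rho/\delta)^{O(1)}$.*

We call an estimate *correct* if it lies in this interval. Estimates use fresh random bits, so the guarantee holds conditionally on the past.

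Consider a process in which a node's value at time t + 1 depends on its value at time t, on one such estimate of a sum of at most σ terms, and on O(σ) values at time 0. The number $c_t$ of time-0 values needed to evaluate one value at time t satisfies $c_{t+1}\le O(\sigma)+c_t+\sum_{s=1}^tB^{t-s+1}c_s$. By induction,

$$c_t=O(\sigma)\,(4B)^t.\tag{3}$$

**Lemma 5.** *There are an absolute constant $C_0\ge1$ and an LCA, FAIR, with the following property. Given oracle access to positive budgets w, it makes $\sigma^{O(1)}$ probes and oracle calls per query. It returns a feasible $g>0$ such that, for every fixed feasible x,*

$$\mathbb E\sum_iw_i\,\frac{x_i}{g_i}\le C_0\sum_iw_i .$$

We analyze LORE through three claims. Let $\ell_j^t$ be the load of j under $x^t$. Since $g^k$ is feasible, $\sum_iA_{ij}z_i^k\le W$. Hence the sampling in Step 2 is well defined, $0\le\xi\le W$, and ξ has conditional mean $\ell_j^t$ given $x^t$. Define

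$$\mathcal A=\frac1T\,\mathbb E\sum_tU(x^t),\qquad \mathcal S=\frac1N\,\mathbb E\sum_{k,i}s_i^k,\qquad \mathcal Y=\frac1T\,\mathbb E\sum_{t,j}y_j^t .$$

**Claim 6.** *The expected utility of the output is at least $(1-6\varepsilon)(\mathcal A-\varepsilon\,\mathrm{OPT})$.*

*Proof.* Fix a link j. If the estimate of source i is correct, then

$$y_j^tA_{ij}x_i^t\le\hat qx_i^t\le u_i(x_i^t)\le v_i .$$

Otherwise $x_i^t\le z_i^k$. Conditionally on the past, the mean of $y_j^t\ell_j^t$ is therefore at most $Y_j+\eta Wy_j^t=Y_j+\varepsilon y_j^t$. This gives

$$\mathbb E\,y_j^{t+1}\le(1-\eta(1-\varepsilon))\,\mathbb E\,y_j^t+\eta Y_j ,$$

so $\mathbb E\,y_j^T\le2Y_j=2\sigma^2y_j^0$.

The number $a=\eta(\xi-1)$ satisfies $|a|\le\varepsilon$. Hence $1/(1+a)\le1-a+2a^2$ and $a^2\le\varepsilon\eta(\xi+1)$. Conditionally on the past and on $x^t$, the mean of $y_j^t/y_j^{t+1}$ is thus at most

$$\exp\!\big(-\eta((1-2\varepsilon)\ell_j^t-1-2\varepsilon)\big).$$

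If $\tilde\ell$ is the load of j under $\tilde x$, iterating this bound yields

$$\mathbb E\Big[\frac{y_j^0}{y_j^T}\exp\!\big(\eta T((1-2\varepsilon)\tilde\ell-1-2\varepsilon)\big)\Big]\le1 .$$

Apply Markov's inequality to this variable and to $y_j^T$, each with failure probability $\varepsilon/(2\sigma^2)$. With probability at least $1-\varepsilon/\sigma^2$,

$$\eta T\big((1-2\varepsilon)\tilde\ell-1-2\varepsilon\big)\le\ln(8\sigma^6/\varepsilon^2).$$

In that case $\tilde\ell\le(1+3\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$.

A source is therefore dropped with probability at most ε/σ. By (2), dropping sources loses at most ε OPT in expectation. Concavity accounts for the averaging and the scaling. □

**Claim 7.** *$\mathcal A\ge(1-\varepsilon)(\mathcal S+\mathcal Y)-\varepsilon\,\mathrm{OPT}$.*

*Proof.* In phase k, put $S_i(q)=\max_{0\le x\le z_i^k}(u_i(x)-qx)$. This function is nonnegative, nonincreasing and convex.

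With a correct estimate, $u_i(x_i^t)-q_i^tx_i^t\ge S_i(\hat q)\ge S_i((1+\varepsilon)q_i^t)$. With an incorrect estimate, the left side is at least $-q_i^tz_i^k$. Moreover, $\sum_iq_i^tz_i^k\le W\sum_jy_j^t$. Sum over the sources and use the convexity of $S_i$ within each phase. We obtain

$$\mathcal A-\mathcal P\ge(1-\varepsilon)\mathcal S-\varepsilon\mathcal Y,\qquad\text{where}\quad\mathcal P=\frac1T\,\mathbb E\sum_{t,j}y_j^t\ell_j^t .$$

The price updates telescope:

$$0\le\mathbb E\sum_jy_j^T=\sum_jy_j^0+\eta T(\mathcal P-\mathcal Y).$$

Since $\sum_jy_j^0\le\mathrm{OPT}$ and $\eta T\ge1/\varepsilon$, we have $\mathcal P\ge\mathcal Y-\varepsilon\,\mathrm{OPT}$. □

The last claim is where the depth enters.

**Claim 8.** *$\mathcal S+\mathcal Y\ge(1-8\varepsilon)\,\mathrm{OPT}$.*

*Proof.* The output is feasible, so Claims 6 and 7 imply $\mathcal S\le2\,\mathrm{OPT}$. Every budget satisfies $w_i^k\ge v_i/\sigma=w_i^1$. Summing the budget updates therefore gives $\varepsilon\sum_kw_i^k\le\sum_ks_i^k+\varepsilon Nv_i/\sigma$, where k runs from 1 to N. By (2) and Lemma 5,

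$$\frac1N\,\mathbb E\sum_{k,i}w_i^k\,\frac{x_i^*}{g_i^k}\le C_0\Big(\frac{\mathcal S}{\varepsilon}+\mathrm{OPT}\Big)\le\varepsilon M\,\mathrm{OPT}.\tag{4}$$

Fix a source, omit its index, and put $r=x_i^*$. Call phase k

- *served* if $s^k+(1+\varepsilon)\bar q^kr\ge(1-\varepsilon)u(r)$;
- *expensive* if it is not served and $w^kr/g^k>Mu(r)$;
- *growing* otherwise.

We show that at most 5εN phases are growing, for every outcome of the random choices. If r = 0, all phases are served. For r > 0, put

$$a_k=\frac{W\,r\,w^k}{M\,u(r)} .$$

We always have $a_k\ge r/\sigma$ and $a_{k+1}\ge(1-\varepsilon)a_k$.

Suppose that phase k is growing. Then $z^k<r$, since otherwise the choice x = r in Step 3 shows that the phase is served. As $r\le\bar x$ and the phase is not expensive, $z^k=Wg^k\ge a_k$. Because the phase is not served,

$$(1+\varepsilon)\bar q^k<(1-\varepsilon)u(r)/r\le(1-\varepsilon)u(z^k)/z^k .$$

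It follows that $s^k\ge\varepsilon u(z^k)\ge\varepsilon u(a_k)$. Hence

$$a_k<r\qquad\text{and}\qquad a_{k+1}\ge2K\,r\,u(a_k)/u(r).\tag{5}$$

Take the sequence $b_h$ of Lemma 1(c), stopped at its first term above r. Assign to a growing phase k the index h < 2D for which $b_h\le a_k<b_{h+1}$. By (5), $a_{k+1}\ge2b_{h+1}$.

Before the next growing phase with the same index, the sequence $a_k$ must fall below $b_{h+1}$. It shrinks by a factor of at most $1-\varepsilon$ per phase, so it spends at least $1/(2\varepsilon)-1\ge1/(4\varepsilon)$ phases in $[b_{h+1},2b_{h+1})$. These intervals are disjoint for different h, because K ≥ 2. There are thus at most $2D+4\varepsilon N\le5\varepsilon N$ growing phases.

Now give each pair (i, k) the weight $u_i(x_i^*)/N$. The total weight is OPT. Growing pairs have weight at most 5ε OPT. By (4), expensive pairs have expected weight at most ε OPT. Feasibility of $x^*$ gives $\sum_iq_i^tx_i^*\le\sum_jy_j^t$. Summing the defining inequality over the served pairs, we get

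$$\mathcal S+(1+\varepsilon)\mathcal Y\ge(1-\varepsilon)(1-6\varepsilon)\,\mathrm{OPT},$$

which implies the claim. □

*Proof of Theorem 3.* By Claims 6–8, LORE has expected utility at least $(1-17\varepsilon)\,\mathrm{OPT}$. We run it with ε/100 in place of ε. It remains to count probes.

Prices change by a factor of at most 2 per round, so Lemma 4 applies with $B=(W/\varepsilon)^{O(1)}$. Treat the prices at the start of a phase, together with its reservations, as time-0 values. By Lemma 5 and (3), any value in a phase can be computed from $\sigma^{O(1)}B^{O(T/N)}$ probes, budgets and prices from the start of that phase. Composing the phases and the output step gives $\sigma^{O(N)}B^{O(T)}$ probes.

We have $W=O(\sqrt D/\varepsilon^3)$, $N=O(D/\varepsilon)=O(\log\sigma/\varepsilon)$, and $T=O(N+\sqrt D\,\varepsilon^{-5}\log(\sigma/\varepsilon))$. The exponent of σ is therefore

$$O\big(D/\varepsilon+\sqrt D\log(2D)\,\varepsilon^{-5}\log^2(1/\varepsilon)\big)=O\big(D/\varepsilon+D^{2/3}\varepsilon^{-6}\big).$$

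Finally, $D^{2/3}\varepsilon^{-6}\le D+\varepsilon^{-18}$. □

### C. Larger approximation ratios

When R is large, the pricing step can be omitted.

*Proof of the upper bound in Theorem 2.* Let $D=D_{\mathcal U}(\sigma,R)$, and suppose first that $R\ge36C_0^2D^3$. Put $K=\sqrt{RD}$ and $g^0=\bar x/\sigma$. For $k=1,\dots,2D$, let $g^k=\mathrm{FAIR}(w^k)$ with $w_i^k=u_i(g_i^{k-1})$. Output the mean of $g^0,\dots,g^{2D}$. This takes $\sigma^{O(D)}$ probes.

Fix a source i and put $r=x_i^*$. If $g_i^k\ge r$ for some k, then $u_i(r)\le\sum_ku_i(g_i^k)$. Otherwise, since $g_i^0\ge r/\sigma$, Lemma 1(c) shows that $g_i^k<K\,r\,u_i(g_i^{k-1})/u_i(r)$ for some k. Equivalently, $u_i(r)<Kw_i^kr/g_i^k$. Summing over the sources and applying Lemma 5 gives

$$\mathrm{OPT}\le(1+C_0K)\sum_{k=0}^{2D}\mathbb E\,U(g^k).$$

By concavity, the ratio is at most $(2D+1)(1+C_0K)\le6C_0D\sqrt{RD}\le R$.

Now suppose that $R<36C_0^2D^3$. Fix a constant integer $k\ge4$ with $2^k\ge36C_0^2$. If $D_{\mathcal U}(\sigma,2)>kD$, there is a 2L-chain of length $L\ge kD$ and span at most σ. Lemma 1(b) then gives a $(2L)^k$-chain of length D. This is impossible, since $(2L)^k\ge2^kD^4\ge RD$. Hence $D_{\mathcal U}(\sigma,2)\le kD$, and Theorem 3 with ε = 1 applies. □

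## IV. A Matching Lower Bound

We turn a chain into a random network in which valuable sources are hard to tell from decoys.

### A. The construction

Let $D=D_{\mathcal U}(\sigma,R)$ and $L=\lfloor(D-1)/16\rfloor$. By enlarging C in Theorem 2, we may assume that σ is large and L ≥ 2.

Take an $R(D-1)$-chain of length D − 1 and span at most σ, for some $u\in\mathcal U$. Among its first two blocks of $\lfloor(D-1)/2\rfloor$ steps, one has span at most $\sqrt\sigma$. Keep every eighth term of that block. By Lemma 1(b), we obtain a K-chain $r_0>\dots>r_L$ with

$$K=128RL,\qquad r_0/r_L\le\sqrt\sigma .$$

In particular, $K\le\sqrt\sigma$. Set

$$f+1=\lfloor\sqrt\sigma/4\rfloor,\qquad d=d_0=2(f+1),\qquad d_h=\lceil d\,r_0/r_{h-1}\rceil\quad(1\le h\le L+1),$$

and let $\Delta=d_0+\dots+d_L$. Then $d_{h+1}\ge Kd_h/2$ for $1\le h\le L$, and $\Delta<d_{L+1}\le\sigma$.

Each source has a *level* $h\in\{0,\dots,L\}$, and each link has a *type* $a\in\{0,\dots,L\}$. Nodes have numbered ports. A port carries a label (a, h), which records the type and level of the two nodes that it will join.

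*Links.* A link of type a < L has Δ ports. They are independent, and each has level h with probability $e(a,h)/\Delta$. Here $e(0,h)=d_h$, and for $1\le a<L$,

$$e(a,h)=\begin{cases}d_0+\dots+d_{a+1},&h=a,\\ d_h,&h\ge a+2,\\ 0,&\text{otherwise.}\end{cases}$$

Thus type a is type 0 with every level up to a + 1 replaced by level a. A link of type L has $e(L,L)=d_{L+1}$ ports, all of level L.

*Proportions.* Put $O_h=\{0\}\cup\{a:1\le a\le h-2\}$, $n_0=1$ and $m_0=2$. For $h=1,\dots,L$, define

$$\nu_h=\sum_{a\in O_h}n_a,\qquad m_h=\frac{d_h\nu_h}{f},\qquad n_h=\frac{m_h}{e(h,h)} .$$

Since $e(h,h)\ge d_{h+1}$, induction gives $\nu_h\le2$ and $n_h\le4/(fK)$. Consequently,

$$\sum_{a\ge1}n_a\le1/f,\qquad m_h\le16\,r_0/r_{h-1}\quad(h\ge1).\tag{6}$$

*Sources.* Every source has f + 1 ports. At level 0, they all have type 0. At level h ≥ 1, one uniformly chosen port, the *bottleneck*, has type h. The others are independent and have type $a\in O_h$ with probability $n_a/\nu_h$.

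*The network.* All these numbers are rational. For a large and suitably divisible integer Z, create $Zn_a$ links of type a and $Zm_h$ sources of level h. Do so in such a way that each pattern of port labels occurs with exactly its stated frequency.

For each label (a, h) in use, there are $Zn_ae(a,h)$ link ports and equally many source ports. Indeed, $m_0(f+1)=d_0$, and for h ≥ 1 we have $m_h=n_he(h,h)$ and $m_hfn_a/\nu_h=n_ad_h$. Match these ports uniformly at random, independently for each label. Assign uniformly random names to the sources and to the links.

Set $A_{ij}=1$ if i and j are joined at least once, and $A_{ij}=0$ otherwise. All capacities are $3dr_0$ and all utilities are u. The sparsity is at most σ.

### B. Analysis of the construction

**Claim 9.** *Suppose that an LCA has ratio R. For some fixed tape, its transcripts on a random level-0 source and on a random level-1 source have total variation distance $\theta\ge1/(12dR)$. Both distributions include the choice of the network.*

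*Proof.* Call a link *crowded* if it has more than 3d ports of level 0. For a uniformly random link port of level 0, the number of other level-0 ports on its link is $\mathrm{Bin}(\Delta-1,d/\Delta)$. By Chebyshev's inequality, its link is crowded with probability at most 1/d. So at most $2Z(f+1)/d=Z$ of the 2Z level-0 sources use a crowded link. Giving rate $r_0$ to the remaining ones shows that $\mathrm{OPT}\ge Zu(r_0)$.

Fix a tape whose expected utility over the random network is at least $Zu(r_0)/R$. Each source of level h ≥ 1 uses a link of type h. In any feasible allocation, these sources therefore have mean rate at most $3dr_0/e(h,h)\le3r_h$. By concavity and (1), their mean utility is at most

$$3u(r_h)\le\frac{3r_{h-1}}{Kr_0}\,u(r_0).$$

By (6), each level h ≥ 1 contributes at most $48Zu(r_0)/K$.

The mean utility at level 1 is at most $3u(r_0)/K$, and no source earns more than $3d\,u(r_0)$. The expected mean utility at level 0 is thus at most $(3/K+3d\theta)u(r_0)$. Altogether,

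$$\frac1R\le\frac{48L+6}{K}+6d\theta\le\frac1{2R}+6d\theta .\qquad\square$$

To bound θ from above, we work with random rooted ordered trees. A *strategy* makes a bounded number of adaptive probes. It may probe the root or a child of a probed node, and it learns that node's number of children. For two laws P and P′ on trees, let $\gamma(P,P')$ be the least γ ≥ 0 such that every deterministic strategy satisfies

$$\mathrm{TV}(\text{transcript under }P,\ \text{transcript under }P')\le\gamma\,\mathbb E_P[\text{number of probes}].$$

We always have γ ≤ 1. By averaging, the inequality extends to randomized strategies. The following rules are proved in the Appendix.

**Lemma 10.**

*(a) For mixtures with the same weights, $\gamma(\sum_s\lambda_sP_s,\sum_s\lambda_sP'_s)\le\max_s\gamma(P_s,P'_s)$.*

*(b) Suppose that under P and P′ the root has the same fixed number of children, whose subtrees are independent with laws $P_l$ and $P'_l$ respectively. Then the transcripts of any strategy are at distance at most $\sum_l\gamma(P_l,P'_l)\,\mathbb E_PJ_l$, where $J_l$ counts the probes in subtree l.*

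*(c) For any law S, $\gamma(P,P')\le6\max\{\gamma(S,P),\gamma(S,P')\}$.*

**Claim 11.** *For an LCA with at most q probes, $\theta\le\dfrac{q}{f+1}\Big(\dfrac{12}{f}\Big)^{L-1}+o(1)$ as $Z\to\infty$.*

*Proof.* We also reveal port numbers and multiple edges to the algorithm, which can only help it. Expose the matchings and names as it probes. It sees O(qσ) nodes, while every label in use has Θ(Z) ports. Up to an error O(1/Z) in total variation, uniformly over algorithms, each exposed port therefore leads to a new node. That node's pattern is distributed as the pattern at an independent, uniformly random port with the same label.

The explored network is then a branching process. The name of a new node is uniform among the unused names. Its entry port is uniform given its degree, independently of its subtree. A probe to an unseen name starts an independent tree whose law does not depend on the queried source. All of this can be simulated with private random bits. So the LCA is a randomized strategy on the tree rooted at the queried source.

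Let $T_a$ be the law of the subtree rooted at a link of type a. It does not depend on the label of the entry port, because the ports of a link are independent. Put

$$G_h=\max_{a\le h}\gamma(T_0,T_a).$$

Let S be the law of a non-root source of level 0, which has f independent subtrees of law $T_0$.

Consider a non-root source of level h, entered through any kind of port, and let S′ be the law of its subtree. Its f children have types at most h. A given child is the bottleneck with probability at most 1/f. Otherwise, by (6), it has nonzero type with probability at most 1/f. Condition on the types of the children, apply Lemma 10(b), and average. The expectations $\mathbb E_SJ_l$ do not depend on the conditioning, so

$$\gamma(S,S')\le2G_h/f.\tag{7}$$

Next compare $T_0$ with $T_a$, for $1\le a<L$. Both roots have Δ − 1 independent children. Under both laws, a child's subtree is a mixture with weights $d_h/\Delta$. For $h\ge a+2$, the corresponding components are identical. For $h\le a+1$, both components are sources of level at most a + 1. By (7) and Lemma 10(c), the value of γ between them is at most $12G_{a+1}/f$. Parts (a) and (b) of the lemma now give

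$$\gamma(T_0,T_a)\le12G_{a+1}/f .$$

Since $G_h$ is nondecreasing in h, it follows that $G_a\le(12/f)G_{a+1}$ for $1\le a<L$. As $G_L\le1$, we obtain $G_1\le(12/f)^{L-1}$.

Finally, a queried source of level 0 has f + 1 subtrees of law $T_0$. At level 1, one uniformly chosen subtree has law $T_1$ instead. By Lemma 10(b) and averaging, the transcripts are at distance at most $qG_1/(f+1)$. □

*Proof of the lower bound in Theorem 2.* Claims 9 and 11 give $q\ge(f/12)^{L-1}/(24R)$. For large σ, we have $f/12\ge\sigma^{1/3}$. Also $24R\le K\le\sqrt\sigma$ and $L\ge D/16-1$. Hence $q\ge\sigma^{D/48-2}$. □

The denominators in the construction have $\sigma^{O(1)}$ bits. For $q\le\sigma^L$, the error in Claim 11 is at most $\sigma^{O(L)}/Z$. The proof therefore works with $\log(n+m)\le\sigma^{O(1)}$. Allowing an extra factor polylog(n + m), as is customary for LCAs, changes only the constant C.

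## V. Case Study

We now evaluate the depth. Write $\log^+t=\max(0,\log t)$.

**Corollary 12.** *Let R ≥ 2.*

*(a) Every family has depth $O(1+\log\sigma/\log(R\log\sigma))$. This order is attained by every utility with $u(0)=0$ and finite slope at 0.*

*(b) For fixed $0<\alpha<1$, the utility $x^{1-\alpha}$ has depth $\Theta(1+\log^+(\log\sigma/\log R))$.*

*(c) For fixed R, the utility $1/\ln(1/\min(x,e^{-2}))$, extended by $u(0)=0$, has depth $\Theta(\log^*\sigma)$.*

*(d) If $u(0)=0$, no LCA for u has both a constant ratio and $\sigma^{O(1)}$ probes.*

*In particular, the table in Section I-A holds for every fixed ratio greater than 1.*

*Proof.* (a) Lemma 1(a) gives $(RL)^L\le\sigma$, which implies the upper bound. If u has slope λ at 0, then $\lambda x/2\le u(x)\le\lambda x$ near 0. A geometric sequence with ratio 1/(2K) in this range is a K-chain. So every L with $(2RL)^L\le\sigma$ is attained.

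(b) Put $p=1-\alpha$ and $t_h=r_0/r_h$. Condition (1) becomes $t_h^p\ge Kt_{h-1}$, with $t_0=1$. The smallest possible span has logarithm

$$\log K\sum_{h=1}^Lp^{-h}=\Theta(p^{-L}\log K).$$

Substitute K = RL and use $\log R\le\log(RL)\le L\log R$.

(c) This function is concave. It satisfies $u(r_0)/u(r_0/t)\le1+\frac12\ln t$, with equality at $r_0=e^{-2}$. The smallest span is therefore given by $t_0=1$ and $t_h=\exp(2Kt_{h-1}-2)$. For K ≥ 2, we have $t_h\ge\exp(t_{h-1})$, and for h ≥ 2 also $t_h\le\exp(\exp(t_{h-1}))$. With K = RL and R fixed, this gives $\log^*t_L=\Theta(L)$.

(d) Since $u(x)\to0$ as $x\to0$, the terms of a chain can be chosen one after another, for any K and L. Hence the depth tends to infinity with σ, and Theorem 2 applies.

The table follows from Theorems 2 and 3, because the lower bound for ratio 2 also applies to smaller ratios. □

## VI. Concluding Remarks

A single inequality, (1), determines the exponent of the probe complexity of NUM with nonnegative concave utilities, up to constants. Read from large rates to small ones, a chain describes layers of decoys. Read in the other direction, it describes the growth of a source's budget in LORE.

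Our constants are large, and we make no claim about practical performance. We have not determined the optimal dependence on ε. The classification also excludes minimum rates and utilities that take negative values, such as the α-fair utilities with α ≥ 1. It would be interesting to find the counterpart of depth for covering problems with convex costs.

## Appendix

### A. Proof of Lemma 4

Put $k=\lceil32/\delta^3\rceil$ and $\delta'=\delta/(2k)$. Draw independent exponential variables $E_l$ of mean 1. The minimum $X=\min_lE_l/a_l(t)$ is exponential with mean 1/a. We search for it as follows.

Let $I_0$ contain all the indices. For $s=0,\dots,t-1$, read $a_l(s)$ for $l\in I_s$. Let $I_{s+1}$ consist of the $\lceil(2\rho^2)^{t-s}/\delta'\rceil$ indices of $I_s$ with the smallest values of $E_l/a_l(s)$, or of all of $I_s$ if it has fewer. Return $\min_{l\in I_t}E_l/a_l(t)$.

Condition on X and on the index $l^*$ that attains it. By memorylessness, for $\lambda\ge1$, any other index satisfies $E_l/a_l(t)\le\lambda X$ with probability at most $\lambda Xa_l(t)$. The unconditional expected number of such indices is thus at most λ.

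An index that is ahead of $l^*$ at time s satisfies this inequality with $\lambda=\rho^{2(t-s)}$. By Markov's inequality, $l^*$ is discarded at time s with probability at most $\delta'2^{-(t-s)}$. The search therefore returns X with probability at least $1-\delta'$.

Run k independent searches, and let $\bar X$ be the mean of their results. By Chebyshev's inequality and a union bound, $|a\bar X-1|\le\delta/4$ with probability at least $1-\delta$. In that case $(1+\delta/4)/\bar X$ lies in $[a,(1+\delta)a]$. The number of values read at time s ≥ 1 is at most $k\lceil(2\rho^2)^{t-s+1}/\delta'\rceil$, which has the required form. □

### B. Proof of Lemma 5

The notation in this proof is independent of Algorithm 1. Fix the constants

$$\rho=2^{16},\qquad\lambda=2\rho,\qquad\mu=\lambda^{16},\qquad\delta=1/(4\mu\rho).$$

Put $\omega_j=\sum_{i\sim j}w_i$, so that $\sum_j\omega_j\le\sigma\sum_iw_i$. We maintain prices $p_j^t$ and rates $h_i^t$. Write

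$$q_i^t=\sum_jA_{ij}p_j^t,\qquad\ell_j^t=\sum_iA_{ij}h_i^t .$$

Initially $p_j^0=\omega_j/\sigma$ and $h_i^0=w_i/q_i^0$. In each round, every source estimates $q_i^t$ and every link estimates $\ell_j^t$, using Lemma 4 with parameter δ and ratio bound μ. They then update simultaneously.

- If $\hat\ell>2$, the link *raises* its price to $\rho p_j^t$. Otherwise it sets the price to $\max(p_j^t/2,p_j^0)$.
- If $h_i^t\hat q\le w_i$, the source *raises* its rate to $\mu h_i^t$. Otherwise it sets the rate to $h_i^t/\lambda$.

*Spending and prices stay bounded.* Put $e_i^t=h_i^tq_i^t$. We always have $e_i^{t+1}\le\mu\rho\,e_i^t$. If $e_i^t>w_i$ and the source's estimate is correct, then $e_i^{t+1}\le e_i^t/2$. Hence

$$\mathbb E\,e_i^{t+1}\le\tfrac34\,\mathbb E\,e_i^t+\mu\rho w_i ,$$

and so $\mathbb E\,e_i^t\le C_1w_i$ with $C_1=4\mu\rho$.

A link with a correct estimate raises its price only if $\ell_j^t>1$. Its conditional probability of raising is thus at most $\delta+\ell_j^t$, which gives

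$$\mathbb E\,p_j^{t+1}\le p_j^0+\tfrac34\,\mathbb E\,p_j^t+\rho\,\mathbb E[p_j^t\ell_j^t].$$

We have $\sum_jp_j^t\ell_j^t=\sum_ie_i^t$ and $p_j^t\ell_j^t\le\sum_{i\sim j}e_i^t$. With $C_2=4(1+\rho C_1)$, induction yields

$$\mathbb E\sum_jp_j^t\le C_2\sum_iw_i,\qquad\mathbb E\,p_j^t\le C_2\,\omega_j=C_2\sigma p_j^0.\tag{8}$$

*Most rounds are good.* Run $T=\lceil\log((C_2+1)\sigma^4)\rceil$ rounds. Call a node *lucky* if it has fewer than T/8 raises and fewer than T/8 incorrect estimates.

A link with at least T/8 raises has $p_j^T/p_j^0\ge2^T$. A source with at least T/8 raises has $e_i^T/w_i\ge h_i^T/h_i^0\ge2^T$, because $q_i^T\ge q_i^0$. By Markov's inequality, each of these events has probability at most $C_2\sigma2^{-T}$. The probability that a node has at least T/8 incorrect estimates is at most $2^T\delta^{T/8}\le2^{-T}$. Every node is therefore lucky with probability at least $1-\sigma^{-3}$.

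A lucky link has $\ell_j^t\le2$ in more than 3T/4 rounds. A lucky source has $h_i^tq_i^t>w_i/2$ in more than 3T/4 rounds. Call these the node's *good* rounds.

*The output.* Let $\hat h_i$ be a median of $h_i^0,\dots,h_i^{T-1}$. Let $\bar p$ and $\bar q$ denote means over these rounds.

If link j is lucky, each of its sources has $h_i^t\ge\hat h_i$ in at least T/4 of the link's good rounds. Summing the loads over those good rounds gives $\sum_iA_{ij}\hat h_i\le8$. If source i is lucky, it has $h_i^t\le\hat h_i$ in at least T/4 of its good rounds. Hence $\bar q_i\ge w_i/(8\hat h_i)$.

Let $\chi_i=1$ if every link of i has load at most 8 under $\hat h$, and let $\chi_i=0$ otherwise. Output

$$g_i=\frac{\chi_i\hat h_i}{16}+\frac{w_i}{2\sum_jA_{ij}\omega_j}.$$

Each of the two terms puts load at most 1/2 on every link. So g is always positive and feasible.

With probability at least $1-(\sigma+1)\sigma^{-3}\ge1-1/\sigma$, source i and all of its links are lucky. In that case $w_i/g_i\le128\bar q_i$. In every case, $w_i/g_i\le2\sum_jA_{ij}\omega_j$. For a fixed feasible x, (8) now gives

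$$\mathbb E\sum_iw_i\frac{x_i}{g_i}\le128\,\mathbb E\sum_j\bar p_j+\frac2\sigma\sum_j\omega_j\le(128C_2+2)\sum_iw_i .$$

Finally, $g_i$ depends on $O(\sigma^2T)$ values of the process, and each initial value needs $O(\sigma^2)$ probes and oracle calls. Since B is constant and $T=O(\log\sigma)$, (3) bounds the total cost by $\sigma^{O(1)}$. □

### C. Proof of Lemma 10

(a) Total variation distance is jointly convex, and the expected number of probes is linear in the law.

(b) Fix a deterministic strategy. The probability of a transcript is a product over the subtrees. Each factor is the probability that the subtree agrees with the answers obtained in it. The likelihood ratio of P′ to P is therefore a product $\prod_l\Lambda_l$, and

$$\mathrm{TV}=\mathbb E_P\Big(1-\prod_l\Lambda_l\Big)^+\le\sum_l\mathbb E_P(1-\Lambda_l)^+ .$$

Condition on all the subtrees except the l-th. The strategy becomes a deterministic strategy on subtree l. The conditional mean of $(1-\Lambda_l)^+$ is exactly the distance between its transcripts under $P_l$ and $P'_l$. This is at most $\gamma(P_l,P'_l)$ times the conditional mean of $J_l$.

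(c) Let γ > 0 be any upper bound on $\gamma(S,P)$ and $\gamma(S,P')$, and put $t=\lfloor1/(2\gamma)\rfloor$. Take a strategy that makes J probes, and truncate it after t probes. Applying the definition of $\gamma(S,P)$ to the truncated strategy gives

$$\mathbb E_S\min(J,t)\le\mathbb E_P\min(J,t)+t\gamma\,\mathbb E_S\min(J,t).$$

Hence $\mathbb E_S\min(J,t)\le2\,\mathbb E_PJ$. By the triangle inequality through S, the truncated transcripts under P and P′ are at distance at most $4\gamma\,\mathbb E_PJ$.

Couple these transcripts optimally. If they agree and J ≤ t under P, then the full transcripts agree. Since $\Pr_P[J>t]\le\mathbb E_PJ/(t+1)\le2\gamma\,\mathbb E_PJ$, the full transcripts are at distance at most $6\gamma\,\mathbb E_PJ$. □
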